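# INERTIAL PROXIMAL METHODS FOR EQUILIBRIUM PROBLEMS UNDER PINCHED CURVATURE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Moudafi proved weak convergence of an approximate inertial proximal method for solvable monotone equilibrium problems in Hilbert space. He assumed steps bounded away from zero, summable errors, and a summability condition on the iterates. We extend his theorem to Hadamard manifolds of any dimension with curvature between $-b^2$ and $-a^2<0$, and study when the last condition can be removed. Let $\alpha$ bound the inertial parameters and put $\alpha_*=1/(2+\sqrt{b/a})$. For $\alpha<\alpha_*$ the condition can be replaced by a small fixed cap on the length of the inertial step. For every $\alpha>\alpha_*$ this fails on some such manifold, with growing steps. For $\alpha\le\alpha_*/3$ no condition on the iterates is needed. In hyperbolic space none is needed exactly when $\alpha\le 1/3$.

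*Key words and phrases:* Equilibrium, Proximal method, Inertia, Hadamard manifold, Pinched curvature.

2020 *Mathematics Subject Classification.* Primary, 90C33; Secondary, 47J25, 53C20, 90C25.

## 1. INTRODUCTION AND PRELIMINARIES

Minimization, saddle point problems and noncooperative games can all be written as one inequality for a bifunction. In many instances the unknown lies in a space of nonpositive curvature, such as hyperbolic space or the cone of positive definite matrices. This paper asks how much inertia the proximal method tolerates in such a space.

Let $M$ be a Hadamard manifold, that is, a complete simply connected Riemannian manifold with sectional curvature $K\le0$. It may be modelled on a Hilbert space of any dimension. We write $d$ for its distance and $\log_x=\exp_x^{-1}$. Convexity is always geodesic. The problem is

$$(\mathcal{EP})\qquad\text{find }\bar x\in C\quad\text{such that}\quad F(\bar x,x)\ge0\quad\forall x\in C,$$

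where $C\subset M$ is nonempty, closed and convex, and $F:C\times C\to\mathbb R$ vanishes on the diagonal. Its solution set is denoted by $S$. The choice $F(x,y)=f(y)-f(x)$ gives the *minimization* of $f$ over $C$. *Saddle points* and *Nash equilibria* are obtained on product sets, as in [14].

**Definition 1.1.**

(i) $F$ is monotone if $F(x,y)+F(y,x)\le0$ for all $x,y\in C$.

(ii) $F$ is upper hemicontinuous if $\limsup_{t\downarrow0}F(\exp_x(t\log_xz),y)\le F(x,y)$ for all $x,y,z\in C$.

(iii) The asymptotic centre of a bounded sequence $\{x_k\}$ is the minimizer of $\limsup_kd(x_k,\cdot)$. The sequence converges weakly to $\tilde x$ if $\tilde x$ is the asymptotic centre of each of its subsequences.

The asymptotic centre exists, is unique, and belongs to every closed convex set containing a tail of the sequence. Weak convergence has its usual meaning in a Hilbert space and is ordinary convergence in finite dimension (see [4, Chapter 3]).

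In a Hilbert space, Moudafi [14] studied the scheme

$$F(x_{k+1},x)+\lambda_k^{-1}\langle x_{k+1}-y_k,x-x_{k+1}\rangle\ge-\varepsilon_k\quad\forall x\in C,\tag{1.1}$$

with $y_k=x_k+\alpha_k(x_k-x_{k-1})$. Under the assumptions on $F$ and on the parameters listed in Theorem 2.1 below, he obtained weak convergence provided that

$$\sum_k\alpha_k\,d(x_k,x_{k-1})^2<+\infty.\tag{1.2}$$

This condition involves the iterates and forces the inertial steps to vanish. For maximal monotone operators, Alvarez and Attouch [2] showed that it holds automatically when $\{\alpha_k\}$ is nondecreasing and bounded by some $\alpha<1/3$. See [3, 7] for later work in Hilbert space.

On Hadamard manifolds, the proximal method without inertia is treated in [8, 13]. With inertia, (1.1) reads as follows. Given $x_{k-1},x_k\in C$, put $y_k=\exp_{x_k}(-\alpha_k\log_{x_k}x_{k-1})$ and find $x_{k+1}\in C$ such that

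$$F(x_{k+1},x)-\lambda_k^{-1}\langle\log_{x_{k+1}}y_k,\log_{x_{k+1}}x\rangle\ge-\varepsilon_k\quad\forall x\in C,\tag{1.3}$$

where $\lambda_k>0$ and $\varepsilon_k\ge0$. As in [14], our results concern any sequence that satisfies the scheme.

This extrapolation appears in [6, 10]. The closest work we know is that of Després and Pischke [9], who study a related method for strongly quasiconvex bifunctions under (1.2). Their Lemma 2.2 bounds $d(y_k,p)^2$ from above by its Euclidean expression

$$(1+\alpha_k)d(x_k,p)^2-\alpha_kd(x_{k-1},p)^2+\alpha_k(1+\alpha_k)d(x_k,x_{k-1})^2.$$

We cannot use that bound. Convexity of $d(\cdot,p)^2$ gives the reverse inequality, which is in general strict when $K<0$. Negative curvature thus increases the cost of extrapolation. It also increases the progress made by the proximal step, and our proofs compare the two effects.

Assume that

$$-b^2\le K\le-a^2,\qquad 0\le a\le b<+\infty.\tag{1.4}$$

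Write $\mathrm{ct}_a(r)=a\coth(ar)$, with $\mathrm{ct}_0(r)=1/r$, and let $\rho\ge1$ be a constant such that

$$\mathrm{ct}_b(r)\le\rho\,\mathrm{ct}_a(r)\quad\text{whenever }0<r\le2\operatorname{diam}C.\tag{1.5}$$

One may take $\rho=1$ if $a=b$, which covers Hilbert spaces. One may take $\rho=b/a$ if $a>0$, and $\rho=1+2b\operatorname{diam}C$ if $C$ is bounded. For $a=0$, the quotient $\mathrm{ct}_b/\mathrm{ct}_a$ is the distortion constant used in [15].

We shall use the Cartan–Hadamard theorem in the following form: $\exp_z$ is a diffeomorphism, $\|D\log_z\|\le1$, and $M$ is a complete CAT(0) space [12, Chapters IX and XI]. The next lemma collects comparison estimates of a classical kind (cf. [11]), with proofs valid in every dimension.

**Lemma 1.2.** *Assume (1.4), and let $z\in M$.*

(i) *At a point $w$ with $t=d(z,w)>0$, the Hessian of $d(z,\cdot)$ has the radial direction in its kernel, and lies between $\mathrm{ct}_a(t)$ and $\mathrm{ct}_b(t)$ on the orthogonal complement.*

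(ii) *If $P$ is parallel transport from $w$ to $z$, then $\|D\log_z(w)-P\|\le b\,d(z,w)$.*

(iii) *If $x,w$ are within distance $R$ of $z$, and $y=\exp_x(t\log_xw)$ with $0\le t\le1$, then*

$$|\log_zy-(1-t)\log_zx-t\log_zw|\le\min\{\tfrac12d(x,w),\ \tfrac43b^2R^3\}.$$

*Proof.* In a parallel frame along $[z,w]$, the normal Jacobi fields vanishing at $z$ are $A(s)\xi$, where $A''=\mathcal RA$, $A(0)=0$, $A'(0)=I$ and $a^2\le\mathcal R\le b^2$. The normal part of the Hessian is $U=A'A^{-1}$. The number $\langle U(t)\xi,\xi\rangle$ is the minimum of the convex functional $\int_0^t(|X'|^2+\langle\mathcal RX,X\rangle)$ subject to $X(0)=0$ and $X(t)=\xi$. Replacing $\mathcal R$ by $a^2$ and by $b^2$ gives (i).

In the same frame, $D\log_z$ is the identity in the radial direction and $Y(t)=tA(t)^{-1}$ on the normal space. We have $Y(0+)=I$, $\|Y\|\le1$ and $Y'=Y(t^{-1}-U)$. Since $0\le U-t^{-1}\le\mathrm{ct}_b(t)-t^{-1}\le b$, (ii) follows.

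The first bound in (iii) holds because $\log_z$ is nonexpansive and $2t(1-t)\le1/2$. For the second, take a unit vector $\xi\in T_zM$ and put $q=\exp_z(R\xi)$. If $v$ is in the closed ball of centre $z$ and radius $R$, then by (i) the Hessian of $\frac12d(v,\cdot)^2$ on that ball lies between $1$ and $1+\frac43b^2R^2$. Taylor's formula along $[z,q]$ gives

$$R\langle\xi,\log_zv\rangle=\tfrac12\big(d(z,v)^2-d(q,v)^2\big)+\tfrac12R^2+\omega(v),\qquad0\le\omega(v)\le\tfrac23b^2R^4.$$

Apply the operation $u\mapsto u(y)-(1-t)u(x)-tu(w)$ to both sides. The first term on the right has second derivative at most $\frac43b^2R^2$ in absolute value along $[x,w]$, a segment of length at most $2R$. It therefore contributes at most $\frac23b^2R^4$, and so does $\omega$. Divide by $R$ and maximize over $\xi$. $\square$

Section 2 contains the convergence theorem and an example showing that its threshold is optimal. Section 3 treats convex minimization and monotone inclusions.

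## 2. THE MAIN RESULTS

**Theorem 2.1.** *Assume (1.4) and (1.5), and put*

$$\alpha_*=\frac1{2+\sqrt\rho}.$$

*Let $F$ be monotone and upper hemicontinuous, with $F(x,\cdot)$ convex and lower semicontinuous for each $x\in C$, and let $S\ne\emptyset$. Let $\{x_k\}\subset C$ satisfy (1.3), where*

1. $\inf_k\lambda_k>0$;
2. $0\le\alpha_k\le\alpha<1$ *for all $k$;*
3. $\sum_k\lambda_k\varepsilon_k<+\infty$.

*Then $\{x_k\}$ converges weakly to a point of $S$ in each of the following cases:*

(i) *condition (1.2) holds;*

(ii) $\rho\,\alpha(1+\alpha)<(1-\alpha)^2$;

(iii) *$a=b>0$ and $\alpha\le1/3$;*

(iv) $\alpha\le\alpha_*/3$;

(v) *$\alpha<\alpha_*$ and $b\,d(x_k,y_k)\le\tau$ for all large $k$, where $\tau>0$ is a constant depending only on $\alpha$ and $\rho$.*

In a Hilbert space, (i) is [14, Theorem 2.1] and (ii) is the bound $\alpha<1/3$. We claim no novelty for the flat case.

*Proof.* Put

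$$d_k=d(x_{k-1},x_k),\quad e_k=\alpha_kd_k,\quad\ell_k=d(y_k,x_{k+1}),\quad\delta_k=\lambda_k\varepsilon_k,\quad\sigma=\frac\alpha{1-\alpha}.$$

When $k$ is fixed, $z$ stands for $x_{k+1}$. Let $p\in S$. Monotonicity gives $F(z,p)\le0$, so (1.3) yields

$$\langle\log_zy_k,\log_zp\rangle\le\delta_k.\tag{2.1}$$

Steps 1–6 use the scheme only through (2.1). They show that

$$\{d(x_k,p)\}\text{ converges}\quad\text{and}\quad\ell_k\to0.\tag{2.2}$$

We write $[t]_+=\max(t,0)$. For nonnegative sequences, summation gives

$$u_{k+1}\le\alpha u_k+v_k\ \ \forall k\quad\Longrightarrow\quad(1-\alpha)\sum_{k=1}^nu_k\le u_1+\sum_{k=1}^{n-1}v_k.\tag{2.3}$$

*Step 1: a potential adapted to the curvature.* Let $L(t)=a^{-2}\log\cosh(at)$, with $L(t)=t^2/2$ if $a=0$. On $[0,+\infty)$ the function $L$ is convex, $L'=1/\mathrm{ct}_a$ is concave, and $L''=1-a^2L'^2$. Put

$$r=d(\cdot,p),\qquad\Phi=L\circ r,\qquad\Phi_k=\Phi(x_k),\qquad\theta_k=\Phi_k-\Phi_{k-1}.$$

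All $x_k$ and $y_k$ lie in the convex set $\mathcal B=\{r\le2\operatorname{diam}C\}$. By Lemma 1.2(i) and (1.5), the Hessian of $\Phi$ on $\mathcal B$ equals $L''(r)$ in the radial direction and lies between $1$ and $\rho$ on the complement. Since also $b\le\mathrm{ct}_b$, we have

$$0\le\nabla^2\Phi\le\rho,\qquad a|\nabla\Phi|<1,\qquad b|\nabla\Phi|\le\rho\qquad\text{on }\mathcal B.\tag{2.4}$$

Let $\psi$ be the restriction of $\Phi$ to a unit-speed geodesic in $\mathcal B$. If $c$ is the radial component of the velocity, then $1-a^2\psi'^2=L''(r)c^2+1-c^2$. Hence

$$1-a^2\psi'^2\le\psi''\le\rho\,(1-a^2\psi'^2).\tag{2.5}$$

As $\nabla\Phi(z)=-(L'(r)/r)\log_zp$ and $0\le L'(r)/r\le1$, inequality (2.1) gives

$$\langle\nabla\Phi(z),\log_zy_k\rangle\ge-\delta_k.\tag{2.6}$$

Discarding finitely many terms, we assume that $a^2\delta_k\le1/2$. We claim that

$$\Phi_{k+1}+L(\ell_k)\le\Phi(y_k)+2\delta_k.\tag{2.7}$$

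For $a=0$ this follows from $\psi''\ge1$ and (2.6). For $a>0$, consider the geodesic from $z$ to $y_k$. By (2.5), $\chi=e^{a^2\psi}$ satisfies $\chi''\ge a^2\chi$. By (2.6), $\ell_k\psi'(0)\ge-\delta_k$. Therefore

$$\chi(\ell_k)\ge\chi(0)\cosh(a\ell_k)\big(1+a\psi'(0)\tanh(a\ell_k)\big)\ge\chi(0)\cosh(a\ell_k)(1-a^2\delta_k).$$

Taking logarithms proves (2.7).

From now on, $\psi$ refers to the geodesic that passes through $x_{k-1},x_k,y_k$ at the times $-d_k,0,e_k$. Then $\Phi(y_k)=\Phi_k+\alpha_k(\theta_k+I_k)$, where

$$I_k=\int_0^{d_k}\big(\psi'(\alpha_kt)-\psi'(-t)\big)\,dt,\qquad0\le I_k\le\rho d_k^2.$$

Thus (2.7) becomes

$$\theta_{k+1}+L(\ell_k)\le\alpha_k(\theta_k+I_k)+2\delta_k.\tag{2.8}$$

*Step 2: case (i).* Here we follow the argument of [2, 14]. By (2.8),

$$[\theta_{k+1}]_+\le\alpha[\theta_k]_++\rho\alpha_kd_k^2+2\delta_k.$$

So $\sum[\theta_k]_+<+\infty$ by (2.3), and the nonnegative sequence $\{\Phi_k\}$ converges. Then $\theta_k\to0$, and (2.8) gives $\ell_k\to0$. This is (2.2).

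In cases (ii), (iv) and (v), it is now enough to prove that $\sum d_k^2<+\infty$.

*Step 3: case (ii).* Put $G_k=L((1-\alpha)d_k)/(1-\alpha)$. If $\sum G_k<+\infty$, then $d_k\to0$, and consequently $\sum d_k^2<+\infty$. We have $d_{k+1}\le\alpha_kd_k+\ell_k$. Since $L$ is convex, $L(0)=0$ and $\alpha_k+(1-\alpha)\le1$, it follows that

$$G_{k+1}\le\alpha_kG_k+L(\ell_k).\tag{2.9}$$

For $u\ge v$,

$$\tanh u-\tanh v=\frac{2\sinh(u-v)}{\cosh(u+v)+\cosh(u-v)}\le2\tanh\frac{u-v}2.\tag{2.10}$$

If $a>0$, then (2.5) says that $\zeta=\operatorname{artanh}(a\psi')$ satisfies $a\le\zeta'\le a\rho$. Hence, by (2.10),

$$\psi'(\alpha_kt)-\psi'(-t)\le2L'\big(\tfrac12\rho(1+\alpha)t\big).$$

The same bound is immediate for $a=0$. Monotonicity and concavity of $L'$ give $L'(ct)\le\max(1,c)L'(t)$. Since $G_k=\int_0^{d_k}L'((1-\alpha)t)\,dt$, we obtain

$$I_k\le\nu G_k,\qquad\nu=\max\Big\{2,\ \rho\,\frac{1+\alpha}{1-\alpha}\Big\}.$$

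Let $\Theta_k=\theta_k+G_k$. Adding (2.8) and (2.9) shows that $[\Theta_{k+1}]_+\le\alpha([\Theta_k]_++I_k)+2\delta_k$. The nonnegative sequence $V_k=\Phi_k+G_k+\sigma[\Theta_k]_+$ therefore satisfies

$$\begin{aligned}V_{k+1}-V_k&\le(1+\sigma)[\Theta_{k+1}]_+-\sigma[\Theta_k]_+-G_k\\&\le-(G_k-\sigma I_k)+2(1+\sigma)\delta_k.\end{aligned}\tag{2.11}$$

Assumption (ii) implies $\alpha<1/3$, and hence $\sigma\nu<1$. So (2.11) gives $\sum G_k<+\infty$.

*Step 4: case (iii).* We may take $\rho=1$ and $\alpha=1/3$, so that $\sigma=1/2$ and $\nu=2$. By (2.11), $\{V_k\}$ converges and $2G_k-I_k\to0$.

Here $\zeta(t)=\zeta_k+at$ along the whole geodesic, for some real $\zeta_k$. Using $\psi'(\alpha_kt)\le\psi'(t/3)$ and the identity in (2.10), we get

$$2G_k-I_k\ge\frac2a\int_0^{d_k}\left(\frac{\sinh\frac{4at}3}{1+\cosh\frac{4at}3}-\frac{\sinh\frac{4at}3}{\cosh(2\zeta_k-\frac{2at}3)+\cosh\frac{4at}3}\right)dt.$$

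The integrand is nonnegative. For fixed $\eta>0$, its integral over $[0,\eta]$ is a positive continuous function of $\zeta_k$, with a positive limit as $|\zeta_k|\to\infty$. This integral is therefore bounded away from zero, and $d_k\ge\eta$ can hold only finitely often.

Thus $d_k\to0$. Since $|\theta_k|\le d_k/a$, we have $V_k-\Phi_k\to0$, so $\{\Phi_k\}$ converges. Also $\ell_k\le d_k+d_{k+1}\to0$. This is (2.2).

*Step 5: case (iv).* In this step, a bound containing $1/a$ is omitted when $a=0$. Put

$$m_k=\Phi(y_k)-\Phi_k,\qquad u_k=-\langle\nabla\Phi(x_k),\log_{x_k}x_{k-1}\rangle.$$

By (2.4) and Taylor's formula,

$$m_k\le\alpha_ku_k+Q_k,\qquad Q_k=\min\{\tfrac12\rho e_k^2,\ 2e_k/a\}.$$

Consider $\Gamma(w)=\Phi(w)-\langle\nabla\Phi(z),\log_zw\rangle$ on $\mathcal B$. Its gradient is $\nabla\Phi(w)-(D\log_z(w))^*\nabla\Phi(z)$. By (2.4), Lemma 1.2(ii) and $\|D\log_z\|\le1$,

$$|\nabla\Gamma(w)|\le\min\{2\rho\,d(z,w),\ 2/a\}.$$

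Integration from $y_k$ to $x_k$ gives

$$\Gamma(x_k)-\Gamma(y_k)\le N_k:=\min\{\rho e_k(2\ell_k+e_k),\ 2e_k/a\}.$$

With (2.6), this yields $u_{k+1}=\Gamma(x_k)-\Phi_k\le m_k+N_k+\delta_k$. Consequently

$$[m_{k+1}]_+\le\alpha[m_k]_++\alpha N_k+Q_{k+1}+\delta_k.$$

Let $\Lambda_n=\sum_{k\le n}L(\ell_k)$. Summing (2.7) and applying (2.3), we find

$$\Lambda_n\le\sum_{k\le n}[m_k]_++O(1)\le\sigma\sum_{k\le n}N_k+(1+\sigma)\sum_{k\le n}Q_k+O(1),\tag{2.12}$$

where $O(1)$ is bounded independently of $n$.

From $L'(t)\ge t/\sqrt{1+a^2t^2}$ we get $L(t)\ge t^2/(2+at)$. Hence, for $c_1,c_2\ge0$,

$$\min\{c_1t^2,\ c_2t/a\}\le(2c_1+c_2)L(t).$$

Put $g_k=(1-\alpha)d_k$ and $t_k=(g_k+\ell_k)/2$. Then $e_k\le\sigma g_k\le2\sigma t_k$. The arithmetic–geometric mean inequality gives $(2-\sigma)g_k(2\ell_k+\sigma g_k)\le4t_k^2$. Therefore

$$Q_k\le(\rho\sigma^2+2\sigma)L(g_k),\qquad N_k\le\Big(\frac{8\rho\sigma}{2-\sigma}+4\sigma\Big)L(t_k).$$

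By (2.9) and (2.3), $\sum_{k\le n}L(g_k)\le\Lambda_n+G_1$. By convexity, the same bound holds for $\sum_{k\le n}L(t_k)$. So (2.12) gives $\Lambda_n\le q\Lambda_n+O(1)$, where

$$q=\frac{8\rho\sigma^2}{2-\sigma}+4\sigma^2+(1+\sigma)(\rho\sigma^2+2\sigma).$$

Assumption (iv) means that $\sigma\le1/(5+3\sqrt\rho)$. Thus $\sigma\le1/8$ and $\rho\sigma^2\le1/9$, whence

$$q\le\tfrac{64}{135}+\tfrac1{16}+\tfrac{13}{32}<1.$$

It follows that $\{\Lambda_n\}$ is bounded, and $\sum G_k<+\infty$.

*Step 6: case (v).* If $b=0$ or $\alpha=0$, case (ii) applies, with $\rho=1$ when $b=0$. Otherwise, rescale the metric so that $b=1$ and $a\le1$. This leaves $\rho$ unchanged and multiplies the $\delta_k$ by a constant.

The inequality $\alpha<\alpha_*$ gives $\sigma<1/2$ and $\rho\sigma^2<(1-\sigma)^2$. We can therefore fix $c$ with

$$\frac\rho{1-\sigma}<c<\frac{1-\sigma}{\sigma^2}.\tag{2.13}$$

Let $0<\eta\le\min(\sigma,1/4)$ be a number to be chosen, and set $\tau=(1-\alpha)\eta^3$. The constants in $O(\eta)$ will depend only on $\alpha$ and $\rho$. Discarding finitely many terms, we assume that $e_k\le\tau$ and $\delta_k\le\eta$.

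We use the weights of Attouch and Cabot [3],

$$s_k=\sum_{j\ge k}\alpha_k\alpha_{k+1}\cdots\alpha_j,\qquad s_k=\alpha_k(1+s_{k+1})\le\frac{\alpha_k}{1-\alpha}\le\sigma.$$

Define $w_k=\exp_{x_k}(-s_k\log_{x_k}x_{k-1})\in\mathcal B$, and put

$$n_k=d(x_k,w_k)=s_kd_k\le\eta^3,\qquad j_k=d(w_k,x_{k+1}),\qquad J_k=\min(j_k,\eta).$$

We have $n_{k+1}\le\sigma d_{k+1}\le\sigma(n_k+j_k)$ and also $n_{k+1}\le\sigma\eta$. So $n_{k+1}\le\sigma(n_k+J_k)$, and convexity of the square gives

$$n_{k+1}^2\le\sigma n_k^2+\frac{\sigma^2}{1-\sigma}J_k^2.\tag{2.14}$$

The point $y_k$ lies on $[x_k,w_k]$, at parameter $1/(1+s_{k+1})$. Since $\log_zw_{k+1}=-s_{k+1}\log_zx_k$, Lemma 1.2(iii) yields

$$\log_zw_{k+1}=\log_zw_k-(1+s_{k+1})\log_zy_k+\Delta_k,\tag{2.15}$$

with $|\Delta_k|\le\min\{n_k,\ 2(n_k+j_k)^3\}$. Use the first bound when $j_k>\eta$ and the second otherwise. In both cases,

$$|\Delta_k|\le8\eta\,(n_k^2+J_k^2).\tag{2.16}$$

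We now change the potential. Let $\mu=\cosh(ar)$ and $\Psi=(\mu-1)/a^2$, with $\Psi=r^2/2$ if $a=0$. Then $\nabla\Psi=\mu\nabla\Phi$. By Lemma 1.2(i), (1.5) and (2.4),

$$\mu\le\nabla^2\Psi\le\rho\mu,\qquad|\nabla\Psi|\le\rho\mu\qquad\text{on }\mathcal B.$$

The function $\log\mu=a^2\Phi$ is $1$-Lipschitz. With $\mu_k=\mu(x_k)$, inequality (2.7) thus gives $\mu_{k+1}\le e^{3\eta}\mu_k$.

Set $E_k=\Psi(x_k)+\langle\nabla\Psi(x_k),\log_{x_k}w_k\rangle$. Apply Taylor's formula on $[x_k,w_k]$ and on $[z,w_k]$. In the second remainder, keep only the part of the segment within distance $J_k$ of $w_k$. This gives

$$\Psi(w_k)\le E_k+\tfrac12\rho e^{\eta}\mu_kn_k^2,$$

$$\Psi(z)+\langle\nabla\Psi(z),\log_zw_k\rangle\le\Psi(w_k)-\tfrac12e^{-2\eta}\mu_kJ_k^2.$$

Take the scalar product of (2.15) with $\nabla\Psi(z)$, and use these two inequalities together with (2.6) and (2.16). We obtain

$$E_{k+1}\le E_k+\tfrac12\mu_k\big[(\rho+O(\eta))n_k^2-(1+O(\eta))J_k^2\big]+4\mu_k\delta_k.$$

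By (2.14), the sequence $T_k=1+E_k+\frac c2\mu_kn_k^2$ then satisfies

$$T_{k+1}\le T_k-\frac{\mu_k}2\Big[\big(c(1-\sigma)-\rho+O(\eta)\big)n_k^2+\Big(1-\frac{c\sigma^2}{1-\sigma}+O(\eta)\Big)J_k^2\Big]+4\mu_k\delta_k.$$

In view of (2.13), we can fix $\eta=\eta(\alpha,\rho)$ so that both coefficients in the bracket exceed some $2\beta>0$, and so that $\rho\eta^3\le1/2$. As $1+\Psi\ge\mu$, we then have $T_k\ge\mu_k/2$. Hence

$$0\le T_{k+1}\le(1+8\delta_k)T_k-\beta(n_k^2+J_k^2).$$

It follows that $\{T_k\}$ is bounded and that $\sum(n_k^2+J_k^2)<+\infty$. In particular, $J_k=j_k$ for large $k$. Since $d_{k+1}\le n_k+j_k$, we conclude that $\sum d_k^2<+\infty$.

*Step 7: identification of the limit.* We now know (2.2) for every $p\in S$, so $\{x_k\}$ is bounded. For $x\in C$, monotonicity and (1.3) give

$$F(x,x_{k+1})\le\varepsilon_k+\lambda_k^{-1}\ell_k\,d(x_{k+1},x),$$

and the right side tends to zero.

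Let $\tilde x$ be the asymptotic centre of a subsequence. For each $\eta>0$, the closed convex set $\{y\in C:F(x,y)\le\eta\}$ contains a tail of $\{x_k\}$, and hence contains $\tilde x$. So $\tilde x\in C$ and $F(x,\tilde x)\le0$ for all $x\in C$.

We conclude by Minty's argument, as in [14]. For $x^t=\exp_{\tilde x}(t\log_{\tilde x}x)$ and $0<t\le1$,

$$0=F(x^t,x^t)\le tF(x^t,x)+(1-t)F(x^t,\tilde x)\le tF(x^t,x).$$

Upper hemicontinuity gives $F(\tilde x,x)\ge0$, so $\tilde x\in S$.

The asymptotic centres of any two subsequences thus lie in $S$, and both minimize $p\mapsto\lim_kd(x_k,p)$ over $S$. By uniqueness of asymptotic centres, they coincide. $\square$

The next result shows that the number $\alpha_*$, with $\rho=b/a$, cannot be increased.

**Theorem 2.2.** *Let $0<a\le b$, let $1/(2+\sqrt{b/a})<\alpha<1$, and let $\tau>0$. There exist a Hadamard surface $M$ satisfying (1.4), a convex $1$-Lipschitz function $f:M\to\mathbb R$ that attains its minimum, and a nondecreasing geometric sequence of positive steps $\{\lambda_k\}$ with the following property. For $C=M$, $F(x,y)=f(y)-f(x)$, $\alpha_k=\alpha$ and $\varepsilon_k=0$, scheme (1.3) generates an unbounded sequence with $d(x_k,x_{k-1})\le\tau$ for all $k$.*

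*Proof.* *Step 1: the surface.* Put $\sigma=\alpha/(1-\alpha)$. There is a smooth $1$-periodic function $V:\mathbb R\to[a,b]$ such that

$$I:=\int_0^1(\sigma-s)V(s)\,ds>0.$$

If $\sigma\ge1$, any $V$ will do. If $\sigma<1$, approximate in $L^1$ the function equal to $b$ on $(0,\sigma)$ and to $a$ on $(\sigma,1)$. For that function the integral is $\frac12(b\sigma^2-a(1-\sigma)^2)$, which is positive by the assumption on $\alpha$.

For a small $\eta\in(0,\tau]$, put $H=1/\eta$ and equip $M=\mathbb R^2$ with the metric

$$W^2dt^2+dh^2,\qquad W(t,h)=\frac{\cosh(V(t/\eta)h)}{\cosh(V(t/\eta)H)}.$$

This metric is complete, because $W\ge1/\cosh(bH)$. Its curvature is $-W_{hh}/W=-V(t/\eta)^2$. The translation $t\mapsto t+\eta$ is an isometry.

Define $x_k=(k\eta,H)$ for $k\in\mathbb Z$, and let $y_k$ be the extrapolated points with $\alpha_k=\alpha$. The sequence $\{x_k\}_{k\ge0}$ leaves every compact set, so it is unbounded. Since $W(t,H)=1$, we have $d(x_k,x_{k-1})\le\eta$.

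*Step 2: the direction from $y_0$ to $x_1$.* A graph $h=h(t)$ is a geodesic, up to parametrization, exactly when

$$h''=WW_h+2(W_h/W)h'^2+(W_t/W)h'.$$

Substitute $t=\eta s$ and $h=H+\eta^2v(s)$. In these variables,

$$W=\cosh(\eta^2Vv)+\tanh(V/\eta)\sinh(\eta^2Vv),$$

and the equation becomes

$$v''=WW_h+2\eta^2(W_h/W)v'^2+(\eta W_t/W)v'.$$

As $\eta\to0$, we have $W\to1$, $W_h\to V(s)$ and $\eta W_t\to0$, uniformly for bounded $v$. So solutions with bounded initial data approach, in $C^1$ on compact intervals, the solutions of $v''=V$ with the same data. The same holds for two-point boundary problems, by the intermediate value theorem applied to the initial slope and by uniqueness of geodesics in $M$. Along these curves the element of length is $\eta(1+o(1))\,ds$.

The geodesic through $x_{-1}$ and $x_0$ therefore tends to the solution $v_0$ of $v''=V$ with $v_0(-1)=v_0(0)=0$, and $y_0$ has $s$-coordinate $\alpha+o(1)$. By periodicity,

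$$v_0'(0)=\int_0^1sV(s)\,ds,\qquad v_0(1)=\int_0^1V(s)\,ds.$$

The unit-speed geodesic $\gamma$ from $y_0$ through $x_1$ tends to

$$v_1(s)=v_0(s)-\frac{s-\alpha}{1-\alpha}\,v_0(1),\qquad\text{for which}\qquad v_1'(1)=-I.$$

Thus, at $x_1$, $\gamma$ points towards increasing $t$ and decreasing $h$. It makes an angle $\vartheta=\eta(I+o(1))$ with $\partial_t$. The segment $[x_1,x_2]$ leaves $x_1$ at an angle $O(\eta)$ with $\partial_t$. Since $H=1/\eta$, we can fix $\eta$ so small that, at the point $q=x_1$,

$$0<\vartheta<\pi/2,\qquad\sin\vartheta\,\cosh(a\,h(q))>1,\qquad\langle\dot\gamma,\log_qx_2\rangle>0.\tag{2.17}$$

*Step 3: a separating line.* Move $q$ slightly beyond $x_1$ along $\gamma$, and measure $\vartheta$ at $q$. The inequalities (2.17) persist. Let $\Sigma$ be the complete geodesic through $q$ orthogonal to $\gamma$. We claim that, for $q$ close enough to $x_1$, $\Sigma$ misses the connected set

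$$Z=\{h=0\}\cup\{t\ge2\eta,\ 0\le h\le H\}.$$

Along a unit-speed geodesic, as long as $h\ge0$,

$$\ddot h=(W_h/W)(1-\dot h^2)\ge a\tanh(ah)(1-\dot h^2)\ge0.\tag{2.18}$$

On the half of $\Sigma$ that starts upwards, we therefore have $\dot h\ge\cos\vartheta$. If $q$ is close to $x_1$, this half crosses the level $H$ before it can reach $t=2\eta$, and it stays above that level afterwards.

The other half starts with $\dot t<0$ and $\dot h=-\cos\vartheta$. Vertical lines are geodesics, so $\dot t$ never vanishes and this half stays in $\{t<2\eta\}$. Suppose that it reaches $h=0$. Up to the first such time, convexity gives $\dot h\le0$. Then (2.18) shows that $(1-\dot h^2)\cosh^2(ah)$ is nondecreasing. Its initial value exceeds $1$ by (2.17), and its final value is at most $1$. This contradiction proves the claim.

The line $\Sigma$ bounds two closed half-planes. They are convex, because distinct geodesics meet at most once. Let $D_1$ be the one that does not contain $x_1$. By (2.17), it contains $x_2$, and hence all of $Z$. Let $D_k$ be its translate by $(k-1)\eta$. Then $D_k$ contains the axis $\{h=0\}$ and all $x_j$ with $j>k$, but not $x_k$.

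*Step 4: the function.* Put $\kappa=d(x_1,D_1)/H\in(0,1]$ and

$$f=\sup_{j\ge1}\kappa^j\,d(\cdot,D_j).$$

This function is convex, $1$-Lipschitz and nonnegative, and it vanishes on the axis. At $x_k$, $k\ge1$, the terms with $j<k$ vanish. Those with $j>k$ are at most $\kappa^{k+1}H=\kappa^kd(x_k,D_k)$. So the supremum is attained at $j=k$.

The gradient of $d(\cdot,D_k)$ at $x_k$ is the unit vector pointing away from the foot of the perpendicular. By construction, it points towards $y_{k-1}$. Hence, with $\lambda_k=\kappa^{-k-1}d(y_0,x_1)$,

$$f(x)-f(x_{k+1})\ge\lambda_k^{-1}\langle\log_{x_{k+1}}y_k,\log_{x_{k+1}}x\rangle\quad\forall x\in M.$$

This is (1.3) with $\varepsilon_k=0$. $\square$

**Remark 2.3.** Fix $0<a\le b$ and $\rho=b/a$, and consider all the manifolds, problems and steps allowed in Theorem 2.1.

(a) Case (v) is enforced by the rule $\alpha_k=\min\{\alpha,\ \tau/(b\,d(x_k,x_{k-1}))\}$. Some fixed cap $\tau$ guarantees convergence if $\alpha<\alpha_*$, and none does if $\alpha>\alpha_*$. In the first case, Step 6 shows that the cap is active only finitely often.

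(b) Without a cap, the supremum of the admissible bounds $\alpha$ lies in $[\alpha_*/3,\alpha_*]$. It is thus of order $\sqrt{a/b}$, and by case (ii) it tends to $1/3$ as $b/a\to1$.

(c) If $a=b$, the surface in Theorem 2.2 is the hyperbolic plane, which is a closed convex subset of every hyperbolic space of dimension at least two with the same curvature. In these spaces, (1.2) can be dropped if and only if $\alpha\le1/3$.

For $a<b$, we have not determined the exact constant in (b) or the behaviour at $\alpha=\alpha_*$ in (a). The optimality statements rely on growing steps and are not claimed for constant $\lambda_k$.

## 3. APPLICATIONS

Throughout this section, (1.4), (1.5) and conditions 1–3 of Theorem 2.1 are in force. In complex hyperbolic space one may take $\rho=2$. Then $\alpha<\sqrt5-2$ is admissible without a cap, and $\alpha<1-1/\sqrt2$ is admissible with one. For a bounded closed convex set of positive definite matrices with the affine-invariant metric, case (iv) allows inertia of order $(1+b\operatorname{diam}C)^{-1/2}$.

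**3.1. Convex Optimization.** Let $f:C\to\mathbb R$ be convex and lower semicontinuous, with a minimizer, and take $F(x,y)=f(y)-f(x)$. Theorem 2.1 gives weak convergence to a minimizer in each of its five cases. Theorem 2.2 shows that $\alpha_*$ cannot be increased even for this class.

With a constant step $\lambda_k=\lambda$, however, every $\alpha<1$ is admissible, as in Alvarez's result for Hilbert spaces [1]. Indeed, take $x=x_k$ in (1.3). Since $\log_{x_{k+1}}$ is nonexpansive,

$$\lambda\big(f(x_k)-f(x_{k+1})\big)+\delta_k\ge\langle\log_{x_{k+1}}y_k,\log_{x_{k+1}}x_k\rangle\ge\tfrac12\big(d_{k+1}^2-\alpha^2d_k^2\big).$$

Summation gives $\sum d_k^2<+\infty$, and case (i) applies.

**3.2. Monotone Inclusion.** Let $M$ be finite-dimensional. Let $B$ be a maximal monotone vector field on $M$ whose domain lies in $C$ and which has a zero. Its enlargement [5] is

$$B^\varepsilon(x)=\{v\in T_xM:\ \langle v,\log_xw\rangle+\langle u,\log_wx\rangle\le\varepsilon\quad\forall w\in M,\ u\in B(w)\}.$$

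Maximal monotonicity means that $B^0=B$. Consider a sequence in $C$ satisfying

$$\lambda_k^{-1}\log_{x_{k+1}}y_k\in B^{\varepsilon_k}(x_{k+1}).\tag{3.1}$$

The bifunction associated with $B$ need not be convex in its second argument, but the proof of Theorem 2.1 still applies. Taking $u=0$ and $w=p$, a zero of $B$, gives (2.1). Hence (2.2) holds in each of the cases (i)–(v).

The sequence therefore has a cluster point $\tilde x$. Since $\ell_k/\lambda_k\to0$ and $\varepsilon_k\to0$, passing to the limit in (3.1) gives $0\in B^0(\tilde x)=B(\tilde x)$. By (2.2) with $p=\tilde x$, the whole sequence converges to this zero.
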